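# The Worst-Case Inventory Cost of Queue-Based Flow Control in Deep, Random Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Backpressure algorithms run a randomly disrupted supply chain from its current inventories, without knowing the probabilities of the disruptions. Their inventories grow with the depth of the chain. We show that, in the worst case, no other use of the same information avoids this growth. Consider $D$ tiers of $D$ nodes, indivisible loads and i.i.d. network states. Take any time-invariant policy, possibly centralized and randomized, that acts on the current inventories and link states. If it earns a fraction $1-\epsilon$ of the optimal profit under every state distribution, then under some distribution it holds on average at least $cD^{1-2\epsilon}/\epsilon-1$ units per node, where $c>0$ is an absolute constant. The bound already holds when links become available one at a time. In that setting backpressure needs at most $D/\epsilon$ units, so it is order-optimal for $\epsilon\le 1/\log D$, while a planner who knows the distribution needs at most $1/\epsilon$. We also show that $b$ bits of memory per node reduce the lower bound by at most a factor $2^b$. For memoryless policies that treat the nodes of a tier symmetrically, we obtain a bound linear in the depth at every fixed $\epsilon$.

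## I. Introduction

A product often passes through many facilities before it is sold, and any route between two of them may be unavailable when it is needed. The probabilities of such disruptions are rarely known. A control rule that does not need them is therefore attractive.

Matei, Gueye and Baras [15] propose such a rule for a random supply chain. It is based on backpressure [19] and on the drift analysis of [8]. Each entity decides what to ship by comparing its queues with those of the entities it supplies. The profit approaches the optimum as the queues are allowed to grow.

Rules of this type scale poorly with depth. On a line, the total backlog of backpressure can be quadratic in the number of hops [4], and Stolyar [18] identifies the critical load above which individual queues grow with the length of the line. The finite-buffer guarantees of [2], [9] also depend on the path length or the network size. One group of proposed improvements replaces the queue differences by other functions of the queue vector [6], [13], [16]. Another adds state, such as shadow queues [1], [4] or stored Lagrange multipliers [11]. A third assumes that the routes are given [3].

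The lower bounds of [4], [18] concern one algorithm, and on a line they are avoided by forwarding greedily. They leave open whether a better function of the queue vector could find the routes, without statistics, at an inventory per node that does not grow with the depth.

In this paper we prove that no such function exists. Our lower bound assumes no locality, monotonicity or continuity, and the policy may know the topology. For a small profit gap, and links that become available one at a time, the bound matches backpressure up to a constant, jointly in the depth and the gap. In that setting, ignorance of the distribution multiplies the worst-case inventory of a queue-based policy by the depth.

The proof treats the inventories as the memory of the policy. To route well, they must carry about $\log D$ units of information per node about the unknown distribution. A nearly optimal policy must also take almost every useful shipping opportunity, which adds about $\log(1/\epsilon)$ units of noise entropy per node. An integer with entropy $\log(D/\epsilon)$ has mean size at least of order $D/\epsilon$.

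The closest lower bounds in spirit concern memory in load balancing [7] and in resource allocation with noisy observations [20]. They do not address depth. Our hard network stacks copies of the randomly permuted triangular graph used for online matching in [14]. The idea that smoothed entropy is continuous in a transport distance comes from [17], and we prove the version that we need.

Section II gives the model and Section III states the main results. Section IV presents the algorithms behind the upper bounds. Section V proves the general lower bound, and Section VI sharpens it for symmetric policies.

## II. Supply chain model

The network $\mathcal N(L,D)$ consists of a firm, $D$ tiers of $L$ stocking nodes each, and a market. We write $n=LD$. The links form $D+1$ layers:

- a *supply link* from the firm to each node of tier 1;
- an *internal link* from each node of tier $k$ to each node of tier $k+1$, for $1\le k<D$;
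- a *sales link* from each node of tier $D$ to the market.

An active sales link represents a customer at that retailer. Sparser tiered networks are obtained by making some links permanently inactive.

**Assumption 2.1:** The sets $S(t)$ of active links, $t=0,1,\dots$, are i.i.d. with law $\pi$.

Let $\lambda_e=\Pr\{e\in S(t)\}$. We call $\pi$ *asynchronous* if at most one link is active in each slot. This is the slotted form of a network whose links offer shipping opportunities according to independent Poisson processes.

**Assumption 2.2:** The product is indivisible. In each slot an active link carries zero or one unit, and an inactive link carries nothing. Each unit sold yields profit one.

Let $X(t)\in\mathbb Z^n$ be the vector of inventories, with $X(0)=0$. Using link $e$ adds to $X$ the vector $A_e$, which is $-1$ at the tail of $e$ and $+1$ at its head. The firm and the market have no coordinates. Our lower bounds allow negative inventories, interpreted as backorders. Our algorithms never create them.

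**Definition 2.1:** The profit and the inventory per node of a policy are

$$J=\liminf_{T\to\infty}\frac1T\sum_{t<T}E\{\text{sales in slot }t\},\qquad K=\limsup_{T\to\infty}\frac1{nT}\sum_{t<T}E\|X(t)\|_1 .$$

**Definition 2.2:** A *policy with $b$ bits per node* has a memory $Y(t)$ that takes at most $2^{bn}$ values. Given $(X(t),Y(t),S(t))$, it draws the set of links to use and the next memory state from a fixed probability kernel. The kernel may depend on $L$, $D$ and the desired accuracy, but not on $\pi$. A policy with $b=0$ is called *queue-based*.

**Remark 2.1:** With linear profit and unit capacities, the algorithm of [15] can be run with whole loads. At each internal node it uses only the difference of two virtual queues. That difference equals $2X_v$ plus a constant as long as neither queue is truncated at zero. Additional node capacity constraints only restrict the policy, so our lower bounds remain valid under them.

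Logarithms are natural unless a base is shown. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, and we use their standard properties [5].

## III. Formulation of the problem and main results

Let $J^*(\pi)$ be the value of a maximum flow from the firm to the market with capacities $\lambda_e$. By flow conservation, no policy with finite $K$ earns more. For $0<\epsilon<1$, a policy is *$\epsilon$-optimal under $\pi$* if $J\ge(1-\epsilon)J^*(\pi)$. We ask how much inventory this requires when $\pi$ is unknown.

**Theorem 3.1 (Lower bound):** There is an absolute constant $c>0$ with the following property. Let $2\le L\le D$ and $0<\epsilon<1$. For every policy on $\mathcal N(L,D)$ with $b$ bits per node, there is a law $\pi$ under which either the policy is not $\epsilon$-optimal or

$$K+1\ \ge\ c\,2^{-b}\,\frac{L^{\,1-\epsilon-\epsilon L/D}}{\epsilon}. \tag{1}$$

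The law can be taken asynchronous with $J^*\ge1/n$. Alternatively, it can be taken to have independent links with small ON probabilities. In both cases every $\lambda_e$ is positive.

The proof gives more. The conclusion holds for all but a fraction $e^{-n}$ of the relabelings, within tiers, of one fixed law.

**Theorem 3.2 (Upper bounds):** Let $L,D\ge1$ and $0<\epsilon<1$, and consider asynchronous laws on $\mathcal N(L,D)$.

(a) If $\pi$ is known, there is an $\epsilon$-optimal policy with $K\le(1-\epsilon)/\epsilon$.

(b) Backpressure, which is queue-based, is $\epsilon$-optimal under every such law, with all inventories at most $D/\epsilon$.

(c) Let $0<J_0\le1$. There is a policy with $O(\log(2n/(\epsilon J_0)))$ bits per node that is $\epsilon$-optimal whenever $J^*\ge J_0$, with all inventories at most $\lceil(5/\epsilon)\log(80D/\epsilon)\rceil$. Each of its decisions uses only the two ends of the active link.

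Parts (a) and (b) are standard in substance [12], [2], [9]. We prove them in order to have matching statements in one model. Taking $L=D$ in the two theorems gives the following.

**Corollary 3.1:** Let $D\ge3$, and consider asynchronous laws on $\mathcal N(D,D)$.

(a) Let $K^*$ be the infimum of the worst-case inventory over queue-based policies that are $\epsilon$-optimal under all these laws. Then

$$cD^{1-2\epsilon}/\epsilon-1\ \le\ K^*\le\ D/\epsilon .$$

In particular, $K^*+1=\Theta(D/\epsilon)$ uniformly for $\epsilon\le1/\log D$.

(b) Fix $\epsilon<1/2$ and restrict attention to laws with $J^*\ge1/n$. Then $\Theta(\log D)$ bits per node are necessary and sufficient for $\epsilon$-optimality with an inventory polylogarithmic in $D$.

**Remark 3.1:** Take $L=D$ and the asynchronous law of Theorem 3.1, and measure time so that each supply link is active at rate one. The throughput is then at most $D$. The ratio of total inventory to throughput, which is the lead time in Little's law, is therefore at least $cD^{2-2\epsilon}/\epsilon-D$ for an $\epsilon$-optimal queue-based policy. With $\pi$ known it is at most $D/\epsilon$. The nearly quadratic delay is thus a property of the information that backpressure uses.

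## IV. Flow control algorithms

### A. Algorithm description

Throughout this section $\pi$ is asynchronous and $e=(i,j)$ denotes the active link. The firm always has stock and the market always has room.

- *Static routing.* Fix a maximum flow $f^*$. If $i$ has stock, ship with probability $f^*_e/\lambda_e$. On supply links, multiply this probability by $1-\epsilon$.

- *Backpressure.* Assign the firm the fixed level $M=\lceil D(1-\epsilon)/\epsilon\rceil$ and the market the level 0. Ship if and only if $X_i>X_j$.

- *Counter-guided routing.* Set
$$\gamma=\frac\epsilon5,\quad w=\Big\lceil\frac{162\,nD^2}{(\gamma J_0)^2}\Big\rceil,\quad M=\Big\lceil\frac{2Dw}\gamma\Big\rceil,\quad K_0=\Big\lceil\frac1\gamma\log\frac{16D}\gamma\Big\rceil .$$
Each stocking node keeps a counter $y_v\in\{0,\dots,M\}$, initially zero. The firm and the market have the fixed values $M$ and $0$. Let $z_e=y_i-y_j$ and $\phi(z)=\min\{1,z^+/w\}$.

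  With probability $\gamma$ the slot is a *counter slot*. One count then moves from $i$ to $j$ with probability $\phi(z_e)$.

  Otherwise it is a *shipping slot*. A shipment is then attempted with probability $\phi(z_e)$, multiplied by $1-\gamma$ on supply links. The attempt succeeds if $i$ has stock and $j$ is the market or holds fewer than $K_0$ units.

The third algorithm is a smoothed form of the shadow-queue idea of [1], [4].

### B. Performance analysis

We write $\langle\cdot\rangle$ for the long-run average of an expectation. For the counters put $f_e(y)=\lambda_e\phi(z_e)$. Let $d_v(y)$ be the inflow minus the outflow of $f(y)$ at the stocking node $v$. The counters are bounded, so $\langle f\rangle$ is a conserved flow. Denote its value by $\bar J$.

**Lemma 4.1:** For any positive integers $w$ and $M$, the counter process satisfies

$$\bar J\ge\frac{M-(D+1)(w-1)}{M+D}\,J^*,\qquad \langle\|d\|_1\rangle\le\sqrt{2n/w}.$$

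*Proof:* A move on $e$ changes $\frac12\sum_vy_v^2$ by $1-z_e$ on an internal link, by $M+\frac12-z_e$ on a supply link, and by $\frac12-z_e$ on a sales link. The average drift is zero and each layer carries $\bar J$. Hence

$$(M+D)\bar J=\Big\langle\sum_e\lambda_e\,z_e\phi(z_e)\Big\rangle .$$

For integer $z$ we have $z\phi(z)\ge\max\{0,z-w+1\}$. Also $\lambda_e\ge f_e^*$, $\sum_ef_e^*z_e=MJ^*$ and $\sum_ef_e^*=(D+1)J^*$. These facts give the first inequality.

Let $V(y)=\sum_e\lambda_e\int_0^{z_e}\phi$. Its gradient is $-d(y)$, and the mean increment of $y$ in a counter slot is $d(y)$. A move changes each $z_e$ by at most 2, the function $\phi$ is $1/w$-Lipschitz, and $\sum_e\lambda_e\le1$. The drift of $V$ in a counter slot is therefore at most $-\|d\|_2^2+2/w$. Thus $\langle\|d\|_2^2\rangle\le2/w$, and the Cauchy–Schwarz inequality completes the proof. ■

We also use the following case of Jackson's theorem [12]. Let $f'$ be a conserved flow with $\sum_ef'_e\le1$, and let $0<\rho<1$. In one step, select at most one link, choosing $e$ with probability $f'_e$, or $\rho f'_e$ if it is a supply link. Move a unit along it if its tail has stock. This step preserves the law under which the inventories are independent with $\Pr\{X_v\ge k\}=\rho^k$. That law does not depend on $f'$.

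*Proof of Theorem 3.2:* For (a), apply Jackson's theorem with $f'=f^*$ and $\rho=1-\epsilon$. Each node that is used has mean inventory $(1-\epsilon)/\epsilon$, and the profit is $(1-\epsilon)J^*$.

For (b), the inventories move as the counters do when $w=1$ and every slot is a counter slot. Lemma 4.1 gives $J\ge MJ^*/(M+D)\ge(1-\epsilon)J^*$, and $M\le D/\epsilon$.

For (c), put $\beta=\langle\|d\|_1\rangle$. Lemma 4.1 gives $\bar J\ge(1-\gamma)J^*$ and $\beta\le\gamma J^*/(9D)$.

Decompose $f(y)$ into paths, each starting at the firm or at a node with net outflow, and ending at the market or at a node with net inflow. Let $f'(y)$ be the sum of the paths from the firm to the market. The other paths have total weight at most $\|d(y)\|_1$. So $f'(y)$ is a feasible conserved flow, its average value is at least $\bar J-\beta$, and

$$\Big\langle\sum_e(f_e-f'_e)\Big\rangle\le(D+1)\beta .$$

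Define a comparison process $Q$ with unlimited storage. Start it from the product geometric law with $\rho=1-\gamma$. Keep each attempt on $e$ with probability $f'_e(y)/f_e(y)$. At a kept attempt, $Q$ moves a unit if the tail has stock.

A counter slot leaves $Q$ unchanged. A shipping slot preserves its law, whatever the value of $y$. By induction, $Q(t)$ has the product geometric law and is independent of $y(t)$. Its sales rate is therefore at least $(1-\gamma)^2(\bar J-\beta)$.

We now compare $X$ with $\hat Q=\min\{Q,K_0\}$, after appending cumulative sales to each as one more coordinate. Applying the same attempt to two states with storage limit $K_0$ does not increase their $\ell^1$ distance. Indeed, if only one state ships, then the other has an empty tail or a full head. The discrepancy at that node falls by one, and the discrepancy at the other end rises by at most one.

The process $\hat Q$ follows the same update as $X$ unless the attempt is not kept, or one end of the link has $Q_v\ge K_0$. Such slots occur at average rate at most $(D+1)(\beta+2e^{-\gamma K_0}J^*)$. Each increases the distance by at most 4. Consequently

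$$J\ge(1-3\gamma)J^*-(4D+5)\beta-8(D+1)e^{-\gamma K_0}J^*\ge(1-5\gamma)J^* .\qquad ■$$

## V. Derivation of the lower bound

Throughout this section $2\le L\le D$.

### A. Branches with hidden cross links

A *labeling* $\theta$ numbers the nodes of each tier from 1 to $L$. There are $(L!)^D$ labelings. An internal link $(i,j)$ is *upward* if $\theta(j)>\theta(i)$ and *downward* if $\theta(j)<\theta(i)$. All remaining links, including the supply and sales links, are *branch links*. They form $L$ parallel branches from the firm to the market. Branch links and upward links are called *basic*.

**Definition 5.1:** A law $\pi$ is *adapted to $\theta$* if there is $a>0$ such that $\pi(\{e\})=a$ for every basic link $e$, and the sum of $|s|\pi(s)$ over all other states $s$ is at most $\epsilon a$.

We use either of the following families $(\pi_\theta)$.

- *Asynchronous links.* Each basic link has probability $a$ and each downward link has probability $\epsilon a/(L^2D)$, with $a$ chosen so that the total is one. There are at most $L^2D$ links, so the law is adapted and $J^*=aL\ge1/n$.

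- *Independent links.* Basic links are active with probability $q$ and downward links with probability $q^2$. As $q\to0$ we have $a\sim q$, while the sum in Definition 5.1 is $O(q^2)$. The law is therefore adapted for small $q$.

Every adapted law has $J^*\ge aL$.

Suppose that a policy is $\epsilon$-optimal under an adapted law and has $K<\infty$. The process $(X(t),Y(t))$ is a Markov chain on a countable set, and its time-averaged laws are tight. Any limit point of these laws is stationary. Fix one, and let $Z=(X,Y)$ have that law. Then $E\|X\|_1\le nK$ by Fatou's lemma, and the stationary sales rate is at least $(1-\epsilon)aL$.

Let $r_e(z)$ be the probability that the policy uses $e$ when its state is $z$ and $S(t)=\{e\}$. **The functions $r_e$ do not depend on $\theta$.** Put $f_e=E\,r_e(Z)$ for basic links and $f_e=0$ for downward links. Let $ag_e$ be the stationary probability that $e$ is used and that $S(t)$ is not a single basic link.

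By stationarity, $f+g$ is a conserved flow. Its value $\nu$ is at least $(1-\epsilon)L$. Define

$$\Delta=\sum_{e\text{ branch}}(1-f_e),\qquad B=\sum_{e\text{ upward}}f_e,\qquad \Gamma=\sum_eg_e\le\epsilon .$$

The next lemma shows that the policy must take almost every opportunity on a branch link and refuse almost every opportunity on an upward link.

**Lemma 5.1:** We have $B+\Gamma\le\epsilon L^2$ and $\Delta\le\epsilon L(D+1+L)$.

*Proof:* Let $\mathrm{in}(l)$ and $\mathrm{out}(l)$ be the supply and sales links of branch $l$. Multiply the conservation equation at each node $v$ by $\theta(v)-1$ and add. This gives

$$\sum_{(i,j)\text{ internal}}(\theta(j)-\theta(i))(f+g)_{ij}=\sum_{l=1}^L(l-1)\big[(f+g)_{\mathrm{out}(l)}-(f+g)_{\mathrm{in}(l)}\big]. \tag{2}$$

Split $\Gamma$ into its supply, internal and sales parts $\Gamma_1,\Gamma_2,\Gamma_3$. The left side of (2) is at least $B-(L-1)\Gamma_2$. Since $f\le1$, the right side is at most

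$$(L-1)\Big(\Gamma_3+\sum_l(1-f_{\mathrm{in}(l)})\Big)\le(L-1)(\Gamma_3+\epsilon L+\Gamma_1).$$

Hence $B+\Gamma\le(L-1)\epsilon L+L\Gamma\le\epsilon L^2$. Each of the $D+1$ layers carries $\nu$, so $\Delta=(D+1)(L-\nu)+B+\Gamma$. The second bound follows. ■

### B. The state must reveal the labeling

For a labeling $\theta$ and a state $z$, define

$$W(\theta,z)=\log L\sum_{e\text{ internal branch}}r_e(z)\;-\;\log2\sum_{e\text{ upward}}r_e(z).$$

**Lemma 5.2:** If $z$ is fixed and $\theta$ is uniform over all labelings, then $E\,e^{W(\theta,z)}\le4^n$.

*Proof:* Declare each link open with probability $r_e(z)$, independently of $\theta$. By Jensen's inequality, it suffices to treat a fixed set of open links, that is, the case $r_e\in\{0,1\}$.

Reveal the labels of tier 1. Then, tier by tier, reveal which node has label $1,2,\dots,L$, in that order. When label $l$ is about to be revealed, $m=L-l+1$ nodes of the tier remain. The node with label $l$ in the preceding tier is already known. Suppose that it has $\kappa$ open links to the remaining nodes.

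With probability $\kappa/m$, one of these links is its branch link and the others are upward. That node then contributes the factor $L2^{1-\kappa}$ to $e^W$. Otherwise all $\kappa$ links are upward, and the factor is $2^{-\kappa}$. Since $\kappa2^{1-\kappa}\le1$, the conditional mean of the factor is at most $1+L/m$.

Each of the $D-1$ internal layers therefore contributes at most

$$\prod_{m=1}^L\Big(1+\frac Lm\Big)=\binom{2L}{L}\le4^L.\qquad ■$$

### C. The inventories must also contain noise

We now show that $X$ has large entropy even when $\theta$ is fixed. A bound on its spread would not suffice, because the policy might store information in the low-order digits of $X$. We therefore argue at every scale between 1 and $1/\epsilon$.

Let $N_\sigma$ denote a vector of $n$ independent centered Laplace variables with mean absolute value $\sigma$, independent of all other variables. The Laplace law maximizes entropy for a given mean absolute value. So every integrable random vector $\Xi$ satisfies

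$$I(\Xi;\Xi+N_\sigma)\le n\log\Big(1+\frac{E\|\Xi\|_1}{n\sigma}\Big)\le\frac{E\|\Xi\|_1}\sigma . \tag{3}$$

All differential entropies below are finite, since the variables have bounded densities and finite first moments.

**Lemma 5.3:** Let $V,V'$ be integrable random vectors with $E\|V'-V\|_1\le nd$. Then, for all $\sigma,\tau>0$,

$$h(V'+N_\sigma)\le h(V+N_\sigma)+n\Big(\frac d\tau+\frac{d+\tau}\sigma\Big).$$

*Proof:* Let $\Xi=V'-V+N_\tau$, with $N_\tau$ independent of $N_\sigma$. Adding independent noise does not lower entropy, so

$$h(V'+N_\sigma)\le h(V+\Xi+N_\sigma)=h(V+N_\sigma\mid\Xi)+I(\Xi;V+\Xi+N_\sigma).$$

The first term is at most $h(V+N_\sigma)$. By data processing and the chain rule, the second is at most

$$I(\Xi;V)+I(\Xi;\Xi+N_\sigma\mid V)\le I(\Xi;V'-V)+I(\Xi;\Xi+N_\sigma).$$

Apply (3) to both terms. ■

**Lemma 5.4:** The stationary inventory vector of Section V-A satisfies $H(X)\ge n\log(1/\epsilon)-C_1n$, where $C_1$ is an absolute constant.

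*Proof:* *Step 1: the law of $X$ is almost unchanged by Gaussian noise.* Let the slots occur at the times of a Poisson process of rate $1/a$, and start the chain in its stationary law. Write $X_s$ for the inventories at time $s$. For each branch link $e$, let $P_e$ be the number of slots up to time $s$ in which the state is $\{e\}$. These counts are independent Poisson variables of mean $s$, and they are independent of $X_0$.

Missed branch opportunities occur at rate $\Delta$, and all other shipments occur at rate $B+\Gamma$. By Lemma 5.1,

$$E\Big\|X_s-X_0-\sum_{e\text{ branch}}A_eP_e\Big\|_1\le2s(\Delta+B+\Gamma)\le8\epsilon ns .$$

The vectors $A_e$ of the branch links sum to zero, so we may replace $P_e$ by $P_e-s$.

We use the mean central limit theorem in the form proved in [10]. A sum of $s$ i.i.d. centered variables $\xi$ of variance one can be coupled to an $N(0,s)$ variable with mean absolute error at most $E|\xi|^3$. For a centered Poisson variable of mean one, this moment is $1+2/e<2$.

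For integer $s$, apply this coupling independently to each $P_e-s$. Each node meets two branch links, so the total error is at most $4n$. We obtain a centered Gaussian vector $G_s$, independent of $X_0$, such that

$$E\|X_s-X_0-G_s\|_1\le nd,\qquad d=8(1+\epsilon s). \tag{4}$$

The covariance of $G_s$ is $s\Lambda$. Here $\Lambda$ has one $D\times D$ block for each branch, with 2 on the diagonal and $-1$ on the two adjacent diagonals. The eigenvalues of a block are

$$4\sin^2\frac{k\pi}{2D+2}\ \ge\ \frac{k^2}{D^2},\qquad k=1,\dots,D,$$

where, in this proof only, $\pi$ denotes the usual constant.

*Step 2: doubling the noise adds little entropy.* Define $\Psi(s)=h(X+G_s)$, with independent summands. Let $\tilde G_s$ be an independent copy of $G_s$. Apply Lemma 5.3 to $V=X_s+\tilde G_s$ and $V'=X_0+G_s+\tilde G_s$. By stationarity and (4),

$$\Psi(2s)\le h(X+G_s+N_\sigma)+n\Big(\frac d\tau+\frac{d+\tau}\sigma\Big). \tag{5}$$

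Each coordinate of $N_\sigma$ has variance $2\sigma^2$. Data processing and the Gaussian entropy bound give

$$\begin{aligned}
h(X+G_s+N_\sigma)-\Psi(s)&=I(N_\sigma;X+G_s+N_\sigma)\le I(N_\sigma;G_s+N_\sigma)\\
&\le\frac L2\sum_{k=1}^D\log\Big(1+\frac{2\sigma^2D^2}{sk^2}\Big)\le\frac{3n\sigma}{\sqrt s}.
\end{aligned} \tag{6}$$

The last step uses $\int_0^\infty\log(1+x_0^2/x^2)\,dx=\pi x_0$.

Put $u=d/\sqrt s$, and choose $\sigma=u^{1/3}\sqrt s$ and $\tau=u^{2/3}\sqrt s$. For $1\le s\le\epsilon^{-2}$ we have $u=8(s^{-1/2}+\epsilon s^{1/2})\le16$. Then (5) and (6) give

$$\Psi(2s)-\Psi(s)\le n(5u^{1/3}+u^{2/3})\le16n\big(s^{-1/6}+(\epsilon^2s)^{1/6}\big). \tag{7}$$

*Step 3: summing over scales.* Let $s^*$ be the smallest power of two greater than $\epsilon^{-2}$. Sum (7) over $s=1,2,4,\dots,s^*/2$. Both terms form geometric series whose largest term is at most one. Hence $\Psi(s^*)\le\Psi(1)+C_1n$, with $C_1=32/(1-2^{-1/6})$.

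Finally,

$$\Psi(1)\le H(X)+h(G_1),\qquad \Psi(s^*)\ge h(G_{s^*})=h(G_1)+\frac n2\log s^* .$$

Since $\frac12\log s^*\ge\log(1/\epsilon)$, the lemma follows. ■

### D. Proof of Theorem 3.1

Fix one of the two families $(\pi_\theta)$. Put $\alpha=1-\epsilon-\epsilon L/D$ and $c=\frac12e^{-6-C_1}$. Let $\Theta$ be the set of labelings for which the policy is $\epsilon$-optimal and (1) fails. Suppose that $\Theta$ contains at least a fraction $e^{-n}$ of all labelings.

Draw $\theta$ uniformly from $\Theta$. Given $\theta$, draw $Z=(X,Y)$ from the stationary law chosen in Section V-A. Let $\bar K$ be the largest value of $K$ over $\Theta$.

By Lemma 5.1,

$$E\,W(\theta,Z)\ge(\alpha n-2L)\log L-\epsilon L^2\log2\ge\alpha n\log L-2n .$$

Here we used $L\le D$ and $2\log L\le L$. By Lemma 5.2, the mean of $e^{W(\theta,z)}$ over $\Theta$ is at most $(4e)^n$ for each $z$. The variational inequality for relative entropy states that

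$$I(\theta;Z)\ge E\,W(\theta,Z)-\log E\,e^{W(\theta',Z)},$$

where $\theta'$ is a copy of $\theta$ independent of $Z$. Therefore

$$I(\theta;Z)\ge\alpha n\log L-5n. \tag{8}$$

For an upper bound, add independent uniform variables on $[-\frac12,\frac12]$ to the coordinates of $X$. The result has differential entropy $H(X)$, so the Laplace entropy bound gives $H(X)\le n\log(2e(\bar K+1))$. Lemma 5.4 bounds $H(X\mid\theta)$ from below. Thus

$$\begin{aligned}
I(\theta;Z)&\le H(X)+H(Y)-H(X\mid\theta)\\
&\le n\log\big(2e(\bar K+1)\big)+bn\log2-n\log(1/\epsilon)+C_1n .
\end{aligned} \tag{9}$$

Inequalities (8) and (9) give $\bar K+1\ge c\,2^{-b}L^\alpha/\epsilon$, which contradicts the definition of $\Theta$. So $\Theta$ contains less than a fraction $e^{-n}$ of the labelings. Every labeling outside $\Theta$ gives the required law. ■

**Remark 5.1:** The constant $c$ is very small, and we have not tried to improve it. Almost all of the loss comes from Lemma 5.4. Using only $H(X\mid\theta)\ge0$ gives $K+1\ge2^{-b}L^\alpha/(2e^6)$.

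## VI. Extension to symmetric policies

For fixed $\epsilon$, the exponent in (1) is below one. We now remove this loss for policies that do not use the names of the nodes. We also obtain a linear bound when the usable links are ON most of the time.

**Definition 6.1:** A queue-based policy is *symmetric* if its kernel commutes with all permutations of the nodes within tiers. It is *local* if the probability that a node uses a given outgoing link depends on $S(t)$ only through the states of that node's outgoing links.

Both kinds of policy may use the whole inventory vector. The information pattern of [15] is local in this sense.

**Theorem 6.1:** Let $L\ge8$, $D\ge4L$ and $0<\epsilon<1$. Fix a labeling, and let the downward links be always inactive.

(a) If $S(t)$ consists of one uniformly chosen basic link, then every symmetric queue-based $\epsilon$-optimal policy satisfies
$$K+1\ge\frac{(1-\epsilon)^2L}{6144\,\epsilon}.$$

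(b) If the basic links are active independently, with any common probability $p\in(0,1]$, then every symmetric, local, queue-based $\epsilon$-optimal policy satisfies
$$K+1\ge(1-\epsilon)^2L/16 .$$

*Proof:* Assume $K<\infty$, and take a stationary law as in Section V-A. For a basic link $e$, let $r_e(x)$ be the probability that $e$ is used, given that $X=x$ and $e$ is active. Then $f_e=E\,r_e(X)$ is a conserved flow of value $\nu\ge(1-\epsilon)L$. Let $U$ and $B$ be its totals on the internal branch links and on the upward links. Let $m_k(x)$ be the number of distinct inventory levels in tier $k$.

*Step 1: the levels in a tier must differ.* Let $(i,j)$ be an internal branch link. Suppose that a node $j'$ in the tier of $j$ has a higher label and $x_{j'}=x_j$. Then $(i,j')$ is upward, and exchanging $j$ with $j'$ shows that $r_{ij'}(x)=r_{ij}(x)$. In case (b), this uses locality and the invariance of the law of the outgoing link states of $i$ under the exchange.

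The contribution of $(i,j)$ to $U-B$ is thus cancelled by that of $(i,j')$. Different branch links are cancelled by different upward links. Exactly $m_k(x)$ nodes of tier $k$ have no such $j'$. Hence

$$U-B\le\sum_{k=2}^DE\,m_k(X). \tag{10}$$

Identity (2), with $g=0$, gives $B\le(L-1)\nu$. Since $U+B=(D-1)\nu$ and $D\ge4L$, we get $U-B\ge D\nu/2$. So the mean number of distinct levels per tier is at least $(1-\epsilon)L/2$.

The absolute values of $m$ distinct integers sum to at least $(m^2-1)/4$. Jensen's inequality now gives $K+1\ge(1-\epsilon)^2L/16$ in both cases. This proves (b), and it proves (a) for $\epsilon>1/96$.

*Step 2: keeping them different requires room.* Consider case (a) with $\epsilon\le1/96$. The law is adapted, so Lemma 5.1 gives $\Delta+B\le2\epsilon n$.

Call a node *shared* if another node of its tier has the same level. Tier $k$ has at most $2(L-m_k)$ shared nodes. By (10) and $U\ge L(D-1)-\Delta$, the expected number of shared nodes in tiers $2,\dots,D$ is at most $4\epsilon n$.

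Let $R=\lceil64(K+1)/L\rceil$. Define a bounded concave function on the nonnegative integers by $\psi(0)=0$ and $\psi(l+1)-\psi(l)=(1-l/R)^+$. Sort the levels of each of the tiers $2,\dots,D$, with multiplicity. Let $F(x)$ be the sum of $\psi$ over all gaps between consecutive sorted levels. Changing one level by one changes $F$ by at most one.

Call a node in these tiers *close* if it is not shared and the next higher level in its tier is at distance at most $R$. With $\mathbf 1_v$ the unit vector at $v$, consider

$$F(x+\mathbf 1_v)+F(x-\mathbf 1_v)-2F(x). \tag{11}$$

This is at most $-1/R$ at a close node, at most 0 at any other unshared node, and at most 2 at a shared node.

Stationarity gives $\sum_eE\{r_e(X)[F(X+A_e)-F(X)]\}=0$, where the sum is over basic links. Replace $r_e$ by 1 on branch links and by 0 on upward links. This changes the sum by at most $2(\Delta+B)\le4\epsilon n$. Since $F$ is additive over tiers, the new sum is the expectation of (11) summed over the nodes. Therefore

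$$E\{\text{number of close nodes}\}\le12\epsilon nR. \tag{12}$$

The nodes that are not close fall into four groups:

- Tier 1 has at most $n/32$ nodes.
- The shared nodes of the other tiers number at most $4\epsilon n$ on average.
- The nodes with $|X_v|>4(K+1)$ number at most $n/4$ on average.
- The remaining ones have levels more than $R$ apart within each tier. Each tier has at most $8(K+1)/R+1\le L/4$ of them.

So at least $n/4$ nodes are close on average, and (12) gives $R\ge1/(48\epsilon)$. It follows that $64(K+1)/L\ge R-1\ge1/(96\epsilon)$, which proves (a). ■

**Remark 6.1:** Backpressure is symmetric. Take $L=\lfloor D/4\rfloor$ with $D\ge32$. Theorems 3.2(b) and 6.1(a) then show that, over asynchronous laws, the best worst-case value of $K+1$ for symmetric queue-based $\epsilon$-optimal policies is $\Theta(D/\epsilon)$, uniformly for $\epsilon\le1/2$. Theorem 6.1 also forces linear growth for any fixed positive fraction of the optimal profit. The light-load regime with bounded queues that exists on a line [18] has no counterpart here.

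## VII. Conclusions

We determined the worst-case inventory that a supply chain needs when its inventories are its only record of the past. For indivisible loads, asynchronous links, tiers as wide as the chain is deep, and $\epsilon\le1/\log D$, it is of order $D/\epsilon$ per node. Backpressure attains this order, and central coordination does not improve it. Knowledge of the distribution removes the factor $D$. Given a lower bound on the optimal profit rate, one counter per node reduces that factor to a logarithm.

Our results do not determine the exact exponent for nonsymmetric policies at fixed $\epsilon$, or whether the factor $2^{-b}$ is attained at intermediate memory sizes. They also give no growth with depth for networks of bounded degree.
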